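\documentclass[12pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\I}{{\cal I}}
\newcommand{\J}{{\cal J}}
\newcommand{\N}{{\cal N}}
\newcommand{\C}{{\cal C}}
\newcommand{\M}{{\cal M}}

\begin{document}
\title{On edge-cut bounds for $k$-pairs networks of degree three or with shared sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the network coding rate of a unit capacity, directed acyclic $k$-pairs network can lie below its best edge-cut bound, which is at least as tight as meagerness and informational meagerness. The ratio can reach $|V|\,2^{-O(\sqrt{\log |V|})}$ when all nodes have degree at most three, so it is nearly linear even in the number of edges. If commodities may share source nodes, the largest ratio with at most $\sigma$ source nodes is $\Theta(\sigma)$, and networks of size polynomial in $\sigma$ attain this order. Both results allow nonlinear codes.
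\end{abstract}

\section{Introduction}

Cuts are the simplest tool for bounding the rates of a $k$-pairs network. Al-Bashabsheh and Yongacoglu \cite{AY} and, earlier, Harvey and Kleinberg \cite{HK} showed that one cut bound, meagerness, can exceed the network coding rate of a directed network by a factor $\Theta(|V|)$. Harvey and Kleinberg therefore proposed a tighter bound, informational meagerness, as a candidate for having a gap sublinear in the network size. For undirected networks the situation is different: the worst gap of the cut bound lies between $\Omega(\sqrt{\log k})$ and $O(\log k)$ \cite{Und}.

We prove two gap theorems for directed acyclic networks which apply to all edge-cut bounds at once. Theorem \ref{th:deg} gives a gap of $|V|\,2^{-O(\sqrt{\log|V|})}$ in networks of maximum degree three. This determines the worst gap in terms of the number of edges as $|E|^{1-o(1)}$. Theorem \ref{th:src} gives a gap linear in the number of source nodes, which is optimal up to a constant factor; there each source serves many commodities. We also show that neither gap can occur in index coding networks, the class containing the example of \cite{AY}. We do not settle whether the gap of the best edge-cut bound can be $\Theta(|V|)$.

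\section{Definitions and Problem Formulation}

A network $\N$ consists of a simple directed acyclic graph $G(V,E)$ and a set $\I$ of $k$ commodities. Commodity $i$ has a source node $s(i)$ and a sink node $t(i)\neq s(i)$ reachable from $s(i)$. As in \cite{AY}, one node may be the source of several commodities. We write $\sigma$ for the number of distinct source nodes. The degree of a node counts both incoming and outgoing edges. Logarithms are to base two.

A \emph{network code} consists of independent finite random variables $X_i$, $i\in\I$, called messages, and a variable $X_e$ for each edge. Each $X_e$ is a function of the messages generated at the tail of $e$ and of the variables entering that node. In the same sense, $X_i$ must be a function of what is available at $t(i)$. Messages are allowed to be constant. For a set $A$ of edges or commodities, $X_A=(X_a:a\in A)$.

All edges have unit capacity. Thus the symmetric rate $r$ is achievable if, for some block length $n$, some code has $H(X_i)\ge nr$ for all $i$ and $H(X_e)\le n$ for all $e$. The supremum of these rates is the \emph{network coding rate} $r_\N$.

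Let $A\subseteq E$ and $\emptyset\ne\J\subseteq\I$. The set $A$ \emph{isolates} $\J$ if it meets every path from a source of $\J$ to a sink of $\J$. The \emph{meagerness} $\M_\N$ is the least value of $|A|/|\J|$ over such pairs. More generally, call $(A,\J)$ a \emph{valid cut} if every network code satisfies
\begin{equation}
H(X_\J)\le\sum_{e\in A}H(X_e). \label{eq:valid}
\end{equation}
In other words, the total rate of $\J$ is bounded by the total capacity of $A$ under every assignment of capacities to $G$. The \emph{best edge-cut bound} is
\[
\C_\N=\min\{|A|/|\J| : (A,\J)\mbox{ is a valid cut}\},
\]
and the \emph{gap} of $\N$ is $\C_\N/r_\N$. Edge-cut bounds were studied as a class in \cite{KATW}.

If $X_A$ and $X_{\I\setminus\J}$ determine $X_\J$ in every code, then $(A,\J)$ is valid, by the independence of the messages. Informational meagerness \cite{HK} is obtained from cuts of this kind, and they include the isolating ones. Hence $r_\N\le\C_\N\le\M_\N$. The PdE bound \cite{KS} and the generalized network sharing bound \cite{KATW} also come from valid cuts. A lower bound on the gap therefore applies to each of these bounds.

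\section{General Networks and Index Coding Networks}

The network in \cite[Theorem 1]{AY} has $2k+2$ nodes, meagerness $1$ and coding rate $1/k$. The next lemma shows that its ratio $|V|/2-1$ is within one of the largest possible. It also gives the upper bounds against which our theorems are measured.

\begin{Lemma}\label{le:upper}
Every network satisfies $\M_\N/r_\N\le\min\{\sigma,|V|/2\}$.
\end{Lemma}
\begin{IEEEproof}
Fix a node $w$. For any node set $U$ containing $w$, the edges leaving $U$ isolate the commodities with source $w$ and sink outside $U$. By the max-flow min-cut theorem, all commodities with source $w$ can therefore be routed together at rate $\M_\N$. Time sharing among the source nodes gives $r_\N\ge\M_\N/\sigma$.

Likewise, all commodities with a given sink can be routed together at rate $\M_\N$. The sum of all these source flows and sink flows delivers $2\M_\N$ for each commodity. Number the nodes in topological order. An edge from node $i$ to node $j>i$ is used by at most $i$ source flows and $|V|-j+1$ sink flows, so its load is at most $|V|$. Hence $r_\N\ge2\M_\N/|V|$.
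\end{IEEEproof}

An \emph{index coding network} has $k$ source nodes, $k$ sink nodes and two further nodes $u,v$. Its edges are those of the paths $s(i)\,u\,v\,t(i)$, together with some \emph{direct} edges from $s(j)$ to $t(i)$, $j\neq i$. The example in \cite{AY} is of this form, and the proof given there shows that $(\{uv\},\I)$ is a valid cut in it. Its gap in our sense is thus $1$.

The closest earlier results on tighter cuts also rest on index coding. Blasiak, Kleinberg and Lubetzky \cite{BKL} found instances with $k$ messages whose broadcast rate exceeds the independence number bound by a factor of about $k^{0.139}$. Shanmugam, Asteris and Dimakis \cite{SAD} separated the generalized network sharing bound from the sum rate by a factor $k^{1-\delta}$, but only for linear codes over a fixed field. Index coding networks have the following two limitations.

\begin{Lemma}\label{le:index}
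The gap of an index coding network is $O(\sqrt{|E|})$, and it is $o(k)$ as $k\to\infty$.
\end{Lemma}
\begin{IEEEproof}
Clearly $r_\N\ge1/k$ and $\C_\N\le1$. By Tur\'an's theorem, some $k^2/(2|E|+k)$ or more commodities have no direct edges among them, and $\{uv\}$ isolates them. So the gap is at most $\min\{k,\,2|E|/k+1\}=O(\sqrt{|E|})$.

Now fix $\epsilon>0$. If $\C_\N<\epsilon$, the gap is below $\epsilon k$, so assume $\C_\N\ge\epsilon$. Color a pair $i<j$ red if the edge $s(j)t(i)$ is absent, otherwise blue if $s(i)t(j)$ is absent, and otherwise green. If all pairs in $\J$ are red, or all are blue, then the messages of $\J$ can be decoded one after another from $X_{uv}$ and $X_{\I\setminus\J}$. Such a set has $|\J|\le1/\epsilon$. By Ramsey's theorem, all but $O_\epsilon(1)$ commodities can then be split into green cliques of size $\lceil2/\epsilon\rceil$. One sum sent over $uv$ serves a whole green clique. Hence $1/r_\N\le\epsilon k/2+O_\epsilon(1)$, and the gap is at most $\epsilon k$ for large $k$.
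\end{IEEEproof}

\section{Networks of Degree Three}

In view of Lemma \ref{le:index}, we replace the direct edges by a shared network of nearly linear size. We first specify which messages a sink may receive outside the bottleneck. We then build a network that enforces this rule and has no valid cut of small ratio.

\subsection{The Interference Pattern}

Fix $d\ge2$ and put
\[
m=2^d,\qquad L=m^8,\qquad T=m^{22}.
\]
A \emph{word} is a string of at most $d$ digits from $\{0,\ldots,m-1\}$. The commodities are the words of length $d$, ordered lexicographically, so $k=2^{d^2}$. We write $p_\ell$ for the $\ell$th digit of $p$ and $p^\ell$ for its prefix of length $\ell$. The set of commodities with prefix $w$ is denoted by $Q_w$.

Give each nonempty word $w$ a label $\phi(w)\in\{1,\ldots,T\}$. We say that $q$ \emph{interferes with} $p$ if, for some $\ell$,
\begin{equation}
q^{\ell-1}\ne p^{\ell-1},\qquad q_\ell\ne p_\ell,\qquad \phi(q^\ell)=\phi(p^{\ell-1}q_\ell). \label{eq:int}
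\end{equation}
A set of commodities is \emph{compatible} if none of its members interferes with another. The random selection in the next proof is modelled on the usual proof of Hansel's lemma \cite{Han}.

\begin{Lemma}\label{le:labels}
There is a labeling for which every set of $L$ commodities has a compatible subset of size at least $4^d$.
\end{Lemma}
\begin{IEEEproof}
Choose the labels independently and uniformly. Form a bipartite graph $\Gamma$ whose vertices are the words of length less than $d$ and the $dmT$ triples $(\ell,x,y)$ of a position, a digit and a label. Join each word $w$ of length $\ell-1$ to $(\ell,x,\phi(wx))$ for every digit $x$. Call a vertex set \emph{closed} if it contains all prefixes of its words.

Let $1\le n\le2dL$. A closed set of size $n$ can be listed so that each entry is a triple, the empty word, or an earlier word extended by a digit. So there are at most $(dmT+nm)^n\le(2dmT)^n$ such sets. Any $2n$ specified vertex pairs are all edges with probability at most $T^{-2n}$, since they either cannot all be edges or prescribe the labels of $2n$ different words. Also $\binom{n^2}{2n}\le(2n^2)^n$. Thus some closed set of size $n$ spans $2n$ or more edges with probability at most
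\[
(4dmn^2/T)^n\le(16d^3m^{17}/T)^n\le4^{-n}.
\]
These bounds sum to less than one. Fix a labeling for which every closed set of $n\le2dL$ vertices spans at most $2n$ edges.

Let $S$ be a set of $L$ commodities. To $p\in S$ assign the $2d$ vertices
\[
W(p)=\{p^{\ell-1}:1\le\ell\le d\}\cup\{(\ell,p_\ell,\phi(p^\ell)):1\le\ell\le d\}.
\]
The weight of a vertex is the number of $p\in S$ for which it lies in $W(p)$. List the vertices of positive weight as $z_1,\ldots,z_N$, with weights $\omega_1\ge\cdots\ge\omega_N$, placing shorter words before longer ones in case of ties. Then $N\le2dL$ and every initial segment is closed. Let $D_j$ be the number of neighbors of $z_j$ that precede it, so that $D_1+\cdots+D_j\le2j$. With $\omega_{N+1}=0$,
\[
\sum_jD_j\omega_j=\sum_j(D_1+\cdots+D_j)(\omega_j-\omega_{j+1})\le2\sum_j\omega_j=4dL.
\]
Hence $D(p)=\sum_{z_j\in W(p)}D_j$ has average at most $4d$ over $S$.

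Let $Z$ be a uniformly random subset of $\{z_1,\ldots,z_N\}$. Select $p$ if $W(p)\subseteq Z$ and no vertex of $W(p)$ has a preceding neighbor in $Z\setminus W(p)$. This has probability at least $2^{-2d-D(p)}$. By convexity, some $Z$ selects at least $L2^{-6d}=4^d$ commodities.

Suppose $p$ and $q$ are both selected and (\ref{eq:int}) holds. Then $p^{\ell-1}\in W(p)\setminus W(q)$ and $(\ell,q_\ell,\phi(q^\ell))\in W(q)\setminus W(p)$ are adjacent vertices of $Z$. The later of the two violates the selection rule for its commodity. So the selected set is compatible.
\end{IEEEproof}

Fix such a labeling from now on. The set function in the next proof is the standard one in linear programming bounds for index coding \cite{BKL}, \cite{SJ}. The telescoping step is adapted from Csirmaz's argument for secret sharing \cite{Csi}.

\begin{Lemma}\label{le:entropy}
Let $Y$ be a function of the independent messages $X_\I$. Suppose that each $X_p$ is determined by $Y$ and the messages $X_q$, $q\neq p$, for which $q$ does not interfere with $p$. Then
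\[
H(X_\I)\le(1+dmT)H(Y).
\]
\end{Lemma}
\begin{IEEEproof}
For $U\subseteq\I$ let
\[
g(U)=H(Y|X_{\I\setminus U})=H(Y,X_{\I\setminus U})-\sum_{p\notin U}H(X_p).
\]
This function is nondecreasing and submodular, with $g(\emptyset)=0$ and $g(\I)=H(Y)$. Hence $g(U|B)=g(U\cup B)-g(B)$ is nonnegative and nonincreasing in $B$.

For a word $wx$ with last digit $x$, let $P_{wx}$ be the union of the sets $Q_{w'x}$ over all $w'<w$ of the same length as $w$ with $\phi(w'x)=\phi(wx)$. For the words of length $\ell$ with a given last digit and a given label, the terms $g(Q_{wx}|P_{wx})$ telescope to at most $g(\I)$. Therefore
\begin{equation}
\sum_{|wx|=\ell}g(Q_{wx}|P_{wx})\le mT\,H(Y). \label{eq:lines}
\end{equation}

Put $B_w=\emptyset$ for the empty word, and recursively $B_{wx}=B_w\cup\bigcup_{x'<x}P_{wx'}$. For every $B$ we have $g(Q_w|B)=g(Q_{wx}|B)+g(Q_w|B\cup Q_{wx})$, and the last term is nonincreasing in $B$. Thus
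\begin{align*}
g(Q_w|B_{wx})-g(Q_w|B_{wx}\cup P_{wx})
&\ge g(Q_{wx}|B_{wx})-g(Q_{wx}|B_{wx}\cup P_{wx})\\
&\ge g(Q_{wx}|B_{wx})-g(Q_{wx}|P_{wx}).
\end{align*}
When summed over $x$, the left side telescopes to at most $g(Q_w|B_w)$. Sum also over the words $w$ of length $\ell-1$, and write $G_\ell=\sum_{|w|=\ell}g(Q_w|B_w)$. By (\ref{eq:lines}) we get $G_\ell\le G_{\ell-1}+mT\,H(Y)$. Since $G_0=H(Y)$, it follows that $G_d\le(1+dmT)H(Y)$.

Finally, let $p\in\I$. Every $q\in B_p$ lies in $P_{p^{\ell-1}x'}$ for some $\ell$ and some $x'<p_\ell$, and so satisfies (\ref{eq:int}). In particular $p\notin B_p$, and $X_p$ is determined by $Y$ and the messages outside $B_p\cup\{p\}$. Hence
\[
g(\{p\}|B_p)=I(X_p;Y|X_{\I\setminus(B_p\cup\{p\})})=H(X_p),
\]
which gives $G_d=H(X_\I)$.
\end{IEEEproof}

\subsection{The Network}

A path from $s(q)$ to $t(p)$ will test (\ref{eq:int}) one position at a time. To keep the network small, it compares one-bit hashes of the labels.

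Consider functions $h:\{1,\ldots,d\}\times\{1,\ldots,T\}\to\{0,1\}$. Suppose $q\ne p$ does not interfere with $p$. Say that $h$ \emph{serves} $(q,p)$ if
\[
h(\ell,\phi(q^\ell))\ne h(\ell,\phi(p^{\ell-1}q_\ell))\quad\mbox{whenever } q^{\ell-1}\ne p^{\ell-1}\mbox{ and }q_\ell\ne p_\ell .
\]
The two labels differ at each such $\ell$, so a random $h$ serves $(q,p)$ with probability at least $2^{-d}$. The probability that $2d^22^d$ independent choices all fail is at most $e^{-2d^2}<k^{-2}$. We may therefore fix a family ${\cal H}$ of at most $2d^22^d$ functions in which every such pair is served by some member.

The network $\N_1$ is built in three steps.

\emph{Main part.} The sources $s(p)$ are the leaves, in lexicographic order, of a complete binary tree directed towards its root $u$. The sinks $t(p)$ are the leaves, in the same order, of a complete binary tree directed away from its root $v$. There is an edge $uv$. Both trees have depth $d^2$.

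\emph{Side part.} There is a node $(h,w,\tau)$ for each $h\in{\cal H}$, each nonempty word $w$, and each list $\tau$ of $d-|w|$ pairs consisting of a digit and a bit. Let $\tau_{h,j}(q)$ be the list of the pairs $(q_\ell,h(\ell,\phi(q^\ell)))$ for $\ell=j+1,\ldots,d$. The edges are as follows.
\begin{itemize}
\item The source $s(q)$ has an edge to $(h,q^{j-1}x,\tau_{h,j}(q))$ for all $h\in{\cal H}$, $1\le j\le d$ and $x\ne q_j$.
\item If $\tau$ consists of $(x,b)$ followed by $\tau'$, then $(h,w,\tau)$ has an edge to $(h,wx',\tau')$ exactly when $x'=x$ or $h(|w|+1,\phi(wx))\ne b$.
\item For $p\in\I$, the node $(h,p,\emptyset)$ has an edge to $t(p)$.
\end{itemize}

\emph{Degree reduction.} Replace each source, each sink and each node of the side part by a directed path with one node for each incident edge, attaching all incoming edges before all outgoing edges. A message is generated at the first node of its source's path and demanded at the last node of its sink's path. This preserves reachability.

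The resulting graph is simple and acyclic, and has maximum degree three. Before the last step it has at most $d|{\cal H}|2^dk$ side nodes, each of out-degree at most $m$. Each source has out-degree at most $1+dm|{\cal H}|$, and the main part has fewer than $4k$ edges. Consequently
\begin{equation}
k\le|V|\le k\,2^{O(d)}. \label{eq:size}
\end{equation}

A source-to-sink path that avoids $uv$ runs through the side part, and we call it a \emph{side path}. Consider a side path from $s(q)$ to $t(p)$. Its first step shows that $p\ne q$ and that $j$ is the first position where they differ, so (\ref{eq:int}) fails for $\ell\le j$. Its later steps show that (\ref{eq:int}) fails for each $\ell>j$. Conversely, a function serving $(q,p)$ yields a side path. Thus \emph{a side path from $s(q)$ to $t(p)$ exists if and only if $q\ne p$ and $q$ does not interfere with $p$.}

\begin{Lemma}\label{le:cut1}
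The best edge-cut bound of $\N_1$ is at least $1/(3L)$.
\end{Lemma}
\begin{IEEEproof}
Assign to each edge an interval of $\I$, called its \emph{block}.
\begin{itemize}
\item The block of a tree edge is the set of commodities whose leaves it separates from the root. The block of $uv$ is $\I$.
\item The edges entering a side node $(h,w,\tau)$, and the edges of the path replacing it, have block $Q_w$.
\item The edges of the paths replacing $s(p)$ and $t(p)$, and the side edges entering $t(p)$, have block $\{p\}$.
\end{itemize}
On a side path from $s(q)$ to $t(p)$, each block is either $\{q\}$ or a set $Q_{p^\ell}$ with $p^\ell\ne q^\ell$. Hence each such block contains exactly one of $p$ and $q$.

Let $(A,\J)$ be a valid cut. Then $A\neq\emptyset$, since a single commodity can be routed. The endpoints of the blocks of $A$ split $\I$ into at most $2|A|+1\le3|A|$ intervals. Suppose $|\J|\ge3L|A|$. Then one interval contains at least $L$ members of $\J$, and by Lemma \ref{le:labels} it contains a compatible set $K\subseteq\J$ with $|K|\ge4^d$. The block of each edge of $A$ either contains $K$ or is disjoint from $K$.

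Let the messages of $K$ be independent uniform bits, and let all other messages be constant. Add these bits modulo two along the first tree, and send their sum through $uv$ to the sinks of $K$ only. For all distinct $p,q\in K$, also forward $X_q$ along a side path to $t(p)$; an edge on several such paths carries all the corresponding bits. Every sink can decode, so this is a network code.

An edge whose block is disjoint from $K$ carries a constant. An edge whose block contains $K$ lies on none of the chosen side paths, and its block is not a singleton. So it carries a constant unless it is a tree edge or $uv$, in which case it carries one bit. At most $2d^2+1$ of the latter edges have a block containing $K$. Therefore
\[
\sum_{e\in A}H(X_e)\le2d^2+1<4^d\le H(X_\J),
\]
contrary to (\ref{eq:valid}).
\end{IEEEproof}

\begin{Theorem}\label{th:deg}
There are arbitrarily large unit capacity, directed acyclic $k$-pairs networks of maximum degree three, with all $2k$ terminals distinct, for which
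\[
\C_\N/r_\N\ge|V|\,2^{-O(\sqrt{\log|V|})}=|E|^{1-o(1)}.
\]
In particular, informational meagerness exceeds their network coding rate by at least this factor.
\end{Theorem}
\begin{IEEEproof}
In $\N_1$, everything that reaches $t(p)$ is a function of $X_{uv}$ and the messages whose sources have a side path to $t(p)$. Lemma \ref{le:entropy} with $Y=X_{uv}$ gives $r_{\N_1}\le(1+dmT)/k$. By Lemma \ref{le:cut1}, the gap is at least
\[
\frac{k}{3L(1+dmT)}=k\,2^{-O(d)}.
\]
The claim follows from (\ref{eq:size}), $d=\sqrt{\log k}$ and $|E|=\Theta(|V|)$.
\end{IEEEproof}

The exponent $1$ is optimal by Lemma \ref{le:upper}, since $\sigma\le|E|$ in every network.

\section{Networks with Shared Sources}

The ratio obtained for meagerness in \cite{AY} equals the number of source nodes. We now attain this order for the best edge-cut bound. The mechanism is different from that of the previous section. Each sink receives many messages directly, which rules out valid cuts of small ratio. These messages are nearly useless to the sink, because only one of its three other incoming edges can depend on them.

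Let $\sigma\ge4$ be a power of two. The source nodes are the elements of the field $F$ of order $\sigma$. Fix $F_0\subset F$ with $|F_0|=\sigma/2$. Each of the $\sigma^4$ polynomials $f$ over $F$ of degree at most three defines a set $\{a:f(a)\in F_0\}$. Take each polynomial $\sigma^4$ times to obtain a list $S_1,\ldots,S_M$ of $M=\sigma^8$ sets. We use two properties of this list.
\begin{itemize}
\item For a uniform index $x$, the events $a\in S_x$, $a\in F$, have probability $1/2$ and are $4$-wise independent. This is the standard consequence of polynomial interpolation.
\item There are at most $M$ distinct unions $S_x\cup S_y$.
\end{itemize}

The network $\N_2$ has disjoint edges $u_xv_x$ for $x=0,1,\ldots,M$. For $x\ge1$, each source in $S_x$ has an edge to $u_x$. Each source is also joined to $u_0$ by $M$ paths of length two, each with its own middle node. There is a commodity $(a,x,y)$ for all $1\le x,y\le M$ and $a\in S_x\cap S_y$, so $k=\sigma M^2/4$. Its source is $a$. Its sink is a new node, with an edge from each node of $\{v_0,v_x,v_y\}$ and from each source outside $S_x\cup S_y$. In total $|V|=O(\sigma^{17})$.

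\begin{Lemma}\label{le:cut2}
The best edge-cut bound of $\N_2$ is at least $1/(24M)$.
\end{Lemma}
\begin{IEEEproof}
Let $(A,\J)$ be a valid cut. Remove from $\J$ the at most $|A|$ commodities whose sink is entered by an edge of $A$. Also remove the commodities of every source all of whose $M$ paths to $u_0$ meet $A$. There are at most $|A|/M$ such sources, with $M^2/4$ commodities each. The remaining set $\J'$ satisfies
\begin{equation}
|\J|\le|\J'|+|A|+M|A|/4\le|\J'|+M|A|. \label{eq:discard}
\end{equation}

Call an index $x\ge1$ \emph{hit} if $A$ contains $u_xv_x$ or an edge entering $u_x$. Let $\theta$ be the fraction of hit indices, so $\theta M\le|A|$. If $(a,x,y)\in\J'$, then both $x$ and $y$ are hit; otherwise this commodity alone could be routed while avoiding $A$. We may assume $\J'\neq\emptyset$, and so $\theta>0$. For the set $\J_a$ of members of $\J'$ with source $a$, we get
\begin{equation}
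|\J_a|\le\theta^2M^2. \label{eq:hit}
\end{equation}

Next, $\J'$ cannot contain two commodities such that the sink of each has an edge from the source of the other. If it did, we could send one bit of each to $u_0$ while avoiding $A$, send their sum through $u_0v_0$ to both sinks, and decode using the two direct edges. Then (\ref{eq:valid}) would give $2\le1$.

On the sources $a$ with $\J_a\neq\emptyset$, draw an arc from $a$ to $a'\neq a$ if $a'\in S_x\cup S_y$ for every $(a,x,y)\in\J_a$. By the last paragraph, any two of these sources are joined by at least one arc. List them as $a_0,a_1,\ldots$ with out-degrees $n_0\le n_1\le\cdots$. The first $j+1$ of them span at least $j(j+1)/2$ arcs, so $n_j\ge j/2$.

Fix $j\ge1$, put $n=n_j$, and choose $x,y$ independently and uniformly. Let $Z$ count the out-neighbors of $a_j$ outside $S_x\cup S_y$. It is a sum of $n$ indicators that are $4$-wise independent with mean $1/4$, so
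\[
{\mathbb E}(Z-n/4)^4=\frac{21n+27n(n-1)}{256}\le\frac{27n^2}{256}.
\]
Every $(a_j,x,y)\in\J_{a_j}$ gives $Z=0$. By Markov's inequality,
\[
|\J_{a_j}|/M^2\le\Pr(Z=0)\le27/n^2\le121/j^2.
\]
Together with (\ref{eq:hit}), this yields
\[
\frac{|\J'|}{M^2}\le\theta^2+\int_0^\infty\min\{\theta^2,121/z^2\}\,dz=\theta^2+22\theta\le23\theta.
\]
Hence $|\J'|\le23M|A|$, and (\ref{eq:discard}) gives $|\J|\le24M|A|$.
\end{IEEEproof}

\begin{Theorem}\label{th:src}
For every power of two $\sigma\ge4$ there is a unit capacity, directed acyclic $k$-pairs network with $O(\sigma^{17})$ nodes, whose commodities share $\sigma$ source nodes, for which
\[
\C_\N/r_\N\ge\sigma/192.
\]
Hence the worst gap over networks with at most $\sigma$ source nodes is $\Theta(\sigma)$. The same holds with informational meagerness in place of $\C_\N$.
\end{Theorem}
\begin{IEEEproof}
Take a code for $\N_2$ with block length $n$ and symmetric rate $r$. Let $Y_x$ be the variable on $u_xv_x$, and put $Y=(Y_1,\ldots,Y_M)$. For each set $U$ of the form $S_x\cup S_y$, let
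\begin{itemize}
\item $\I_U$ be the set of commodities $(a,x,y)$ with $S_x\cup S_y=U$,
\item $Y_U=(Y_x:x\ge1,\ S_x\subseteq U)$,
\item $W_U$ be the tuple of all messages generated outside $U$.
\end{itemize}
The sinks of $\I_U$ together recover $X_{\I_U}$ from $(Y_0,Y_U,W_U)$. The pair $(X_{\I_U},Y_U)$ depends only on messages generated in $U$, so it is independent of $W_U$. Therefore
\[
H(X_{\I_U}|Y)\le H(X_{\I_U}|Y_U)=H(X_{\I_U}|Y_U,W_U)\le H(Y_0)\le n.
\]
There are at most $M$ sets $U$, and the sets $\I_U$ cover $\I$. Thus
\[
knr\le H(X_\I)\le H(Y)+\sum_UH(X_{\I_U}|Y)\le2Mn.
\]
So $r_{\N_2}\le8/(\sigma M)$, and Lemma \ref{le:cut2} gives a gap of at least $\sigma/192$. Lemma \ref{le:upper} gives the matching upper bound. The last claim holds because informational meagerness lies between $\C_\N$ and $\M_\N$.
\end{IEEEproof}

\end{document}
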